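\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sign}

\title[Prevention and delay of wave breaking]{Prevention and delay of wave breaking by point controls in the Camassa-Holm equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Camassa-Holm equation, on the line and on the circle, driven by finitely many point forces that travel with fluid particles. The forces are locally bounded in time, but no bound on their size is prescribed. For initial data with integrable momentum, and for multipeakons, we find a necessary and sufficient condition under which the forces can prevent wave breaking for all time. It depends only on how the controlled particles are interlaced with the signs of the momentum, and it extends McKean's criterion to the controlled equation. For the same data we determine when breaking can be delayed beyond any given time. On the circle the two properties coincide, on the line they do not. The obstructions come from local Lyapunov functions that are insensitive to the forces. The controls are constructed by a reduction to a finite-dimensional driftless system.
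\end{abstract}
\maketitle

\section{Introduction}

The Camassa-Holm equation
\begin{equation}\label{CH}
u_t-u_{xxt}+3uu_x-2u_xu_{xx}-uu_{xxx}=0
\end{equation}
is a shallow water model \cite{CH} whose solutions may \emph{break}: the wave stays bounded, while its slope becomes unbounded in finite time. This is seen most easily on multipeakons
\begin{equation}\label{peak}
u(x,t)=\sum_{i=1}^n p_i(t)e^{-|x-x_i(t)|},
\end{equation}
for which breaking is a collision of two peaks.

Whether a wave breaks is decided by the sign of its momentum $m=u-u_{xx}$. McKean \cite{M1,M2} proved that a smooth decaying solution on the line breaks if and only if some positive momentum lies initially to the left of some negative momentum. Important cases were treated in \cite{CE,C}, another proof is given in \cite{JNZ}, and the corresponding result for multipeakons is in \cite{BSS}. For recent work on sharp breaking criteria for \eqref{CH} and related equations, see \cite{LLY,LYY,W}. Brandolese \cite{B} found the pointwise sufficient condition $u_0'(x_0)<-|u_0(x_0)|$.

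Cie\'slak and Das \cite{CD} made breaking the subject of a control problem by attaching point forces to the peaks. For a two-peakon and two opposite forces with a large enough bound, they showed that a collision can always be produced, and that a constant control produces it in the shortest time.

Here we ask the opposite question, for the full equation and any number of such forces. Can they keep a wave from breaking? If not, can they at least delay breaking as long as we wish? We answer both questions for a class of data which contains all waves with integrable momentum and all multipeakons. In contrast with \cite{CD}, we prescribe no bound on the forces, and we only require them to be bounded on bounded time intervals.

The first answer is a linking condition. On the line, breaking can be prevented if and only if the following holds: whenever uncontrolled positive momentum lies to the left of uncontrolled negative momentum, there is a controlled particle between the two, and another one which is not between them. On the circle, both arcs joining uncontrolled momenta of opposite signs have to contain a controlled particle. If there are no controlled particles, this is McKean's condition. When the condition fails on the circle, the breaking time is bounded uniformly over all controls. On the line there is a third regime, which we also characterize. In it every control leads to breaking, but the breaking time can be made arbitrarily large.

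In Section 2 we set up the control problem and state the theorems. In Section 3 we compute the evolution of three moments of the momentum between two particles. The guiding observation is that everything outside an interval acts on it only through the velocity fields $e^{\pm x}\partial_x$, which generate M\"obius transformations of $e^x$. In Section 4 we build M\"obius invariant Lyapunov functions from these moments and obtain the obstructions. One of them is a local and quantitative form of McKean's theorem, valid under exterior forcing of any size. In Section 5 we construct the controls. The same invariance shows that the wave between two neighbouring controlled particles depends on their motion only through their distance and one line integral. These can be steered simultaneously for all neighbouring pairs. Section 6 contains the consequences for multipeakons and for the number of forces needed.

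Equation \eqref{CH} has also been controlled by other means. Glass \cite{G} proved exact controllability and stabilization on the circle with a force distributed over a fixed interval, Perrollaz \cite{P} studied boundary stabilization, and Chowdhury, Dutta and Mondal \cite{CDM} proved approximate controllability by a finite-dimensional force. Controls of those kinds create or replace momentum on whole intervals of particles, whereas ours cannot change the sign carried by any uncontrolled particle. Chains of Toda type with forces on one or two particles were studied by Sarychev \cite{S}. Two ideas used in Section 5, taking some coordinates of a mechanical system as the controls and moving the others by cyclic strokes, are classical in the theory of locomotion, see \cite{Br,SW}.

\section{Camassa-Holm equation with point controls}

In this section we define the solutions and formulate the main theorems.

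Let $\Omega$ be the line $\R$ or the circle $\T=\R/\ell\mathbb Z$. Functions and measures on $\T$ are also regarded as periodic objects on $\R$. For a finite measure $m$ on $\Omega$, we write $m^\pm$ for its positive and negative parts and $\|m\|$ for its total variation. Let $G$ be the Green function of $1-\partial_x^2$ on $\Omega$ and let $u=G*m$. Then $\|u\|_\infty+\|u_x\|_\infty\le C\|m\|$, and $u_x$ has one-sided limits, with $u_x(y+)-u_x(y-)=-m\{y\}$. The mean of the two one-sided limits of a function is denoted by $\av{\cdot}$.

Fix $k\ge1$ and points $\xi_1<\dots<\xi_k$, with $\xi_k<\xi_1+\ell$ on the circle. A \emph{control} is a function $a\in L^\infty_{loc}([0,\infty);\R^k)$. The controlled equation, introduced for two-peakons in \cite{CD}, is
\begin{equation}\label{CCH}
\begin{gathered}
u_t-u_{xxt}+3uu_x-2u_xu_{xx}-uu_{xxx}+\sum_{i=1}^k a_i(t)\,\delta(x-q_i(t))=0,\\
\dot q_i=u(q_i,t),\qquad q_i(0)=\xi_i .
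\end{gathered}
\end{equation}
Throughout the paper we make the following assumption on the initial momentum.
\begin{itemize}
\item[(H)] $m_0$ is the sum of a function $f\in L^1(\Omega)$ and finitely many atoms, and $f$ vanishes near each atom which is not one of the points $\xi_i$.
\end{itemize}
This covers all $u_0\in W^{2,1}(\Omega)$ and all multipeakons, with any choice of the points $\xi_i$.

Since $\av{u_x}m=\frac12(u^2-u_x^2)_x$, the weak form of \eqref{CCH} is
\[
m_t+(um)_x+\av{u_x}m+\sum_i a_i\delta_{q_i}=0 .
\]
We solve it along characteristics. Let $m$ be the image of a measure $\mu$ under the flow $\varphi$, where
\begin{equation}\label{Lag}
\dot\varphi=u\circ\varphi,\qquad \dot\mu=-(\av{u_x}\circ\varphi)\,\mu-g,\qquad \varphi(0)=\mathrm{id},\qquad \mu(0)=m_0,
\end{equation}
and $g=\sum_i a_i\delta_{\xi_i}$. For $a=0$ and smooth data this gives the classical solution. For a two-peakon it is the controlled Hamiltonian system of \cite{CD}.

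It costs nothing to allow more general forces in \eqref{Lag}. Let $\mathcal M$ be the Banach space of sums of an integrable function and of Dirac masses placed at the atoms of $m_0$ and at the points $\xi_i$.

\begin{proposition}\label{wp}
For every $g\in L^\infty_{loc}([0,\infty);\mathcal M)$, problem \eqref{Lag} has a unique maximal solution with $\mu\in\mathcal M$, $\varphi-\mathrm{id}\in W^{1,\infty}(\Omega)$ and $\operatorname{ess\,inf}\varphi_\xi>0$. If its lifespan $T$ is finite, then on $[0,T)$ the norm $\|m\|$ is unbounded, $u_x$ is unbounded from below, and $u$ is bounded.
\end{proposition}

\begin{proof}
With $\sgn 0=0$ we have
\[
(u\mp\av{u_x})(\varphi(\xi))=\int_\R\frac{1\pm\sgn(\xi-\xi')}{2}\,e^{\mp(\varphi(\xi)-\varphi(\xi'))}\mu(d\xi'),
\]
and $(u\circ\varphi)_\xi=(\av{u_x}\circ\varphi)\varphi_\xi$. Hence the right-hand side of \eqref{Lag} is Lipschitz on bounded sets, and Picard's theorem applies.

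Let $T<\infty$. If $\|m\|$ were bounded, then so would be $u$, $u_x$ and $\ln\varphi_\xi=\int_0^t u_x\circ\varphi\,dt$, and the solution could be continued. A lower bound on $u_x$ would bound $\|m\|$ by Gronwall's inequality. Finally, differentiating $\|u\|_{H^1}^2=\iint G(\varphi(\xi)-\varphi(\xi'))\,\mu(d\xi)\mu(d\xi')$ gives $\frac{d}{dt}\|u\|^2_{H^1}=-2\int u\circ\varphi\,dg$. So $\|u\|_{H^1}$ is bounded.
\end{proof}

We call these solutions \emph{regular}. For \eqref{CCH} we denote the lifespan by $T(a)$ and call it the \emph{breaking time}. For a multipeakon it is the first collision time, if the controlled points are counted among the peaks. Indeed, the $H^1$ norm bounds the amplitudes as long as the peaks stay apart.

A \emph{particle} is a trajectory $t\mapsto\varphi(\xi,t)$, and $\xi$ is its \emph{label}. Dots denote derivatives along particles. We say that \emph{no force acts} on an open interval of particles if $g$ vanishes on the corresponding interval of labels. On such an interval the element of momentum carried by a particle has the logarithmic derivative $-\av{u_x}$, so it keeps its sign. We shall often use the \emph{reflection} $u(x,t)\mapsto-u(-x,t)$, which maps solutions to solutions with reflected forces.

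\begin{definition}
The \emph{cells} are the connected components of $\Omega\setminus\{\xi_1,\dots,\xi_k\}$, and at later times their images under the flow. On the line the unbounded cells are $I_-=(-\infty,\xi_1)$ and $I_+=(\xi_k,\infty)$. We say that $m_0$ has a \emph{descent} in an open interval $I$ if for some $x\in I$
\[
m_0^+\big(I\cap(-\infty,x)\big)>0\quad\text{and}\quad m_0^-\big(I\cap(x,\infty)\big)>0 .
\]
\end{definition}

\begin{rem}\label{sep}
If there is no descent in a cell $I$, then for some $p\in[\inf I,\sup I]$ we have $m_0\le0$ on the part of $I$ to the left of $p$, and $m_0\ge0$ on the part to the right. If both signs occur in $I$, then by (H) we can take $p\in I$ which is not an atom.
\end{rem}

We can now state the main results.

\begin{thm}\label{line}
Let $\Omega=\R$ and assume {\rm(H)}. Consider the conditions
\begin{itemize}
\item[(i)] $m_0$ has no descent in any cell,
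\item[(ii)] $m_0\le0$ on $I_-$, or $m_0\ge0$ on $I_+$,
\item[(iii)] $\int_{I_-}e^{x}m_0(dx)\le0$, or $\int_{I_+}e^{-x}m_0(dx)\ge0$.
\end{itemize}
There is a control with $T(a)=\infty$ if and only if {\rm(i)} and {\rm(ii)} hold. We have $\sup_aT(a)=\infty$ if and only if {\rm(i)} and {\rm(iii)} hold.
\end{thm}

\begin{thm}\label{circle}
Let $\Omega=\T$ and assume {\rm(H)}. If on each cell $m_0$ is either nonnegative or nonpositive, then there is a control with $T(a)=\infty$. Otherwise $\sup_aT(a)<\infty$.
\end{thm}

The necessity of (i) is a special case of the following local statement.

\begin{thm}\label{local}
Let $\Omega=\R$ or $\T$ and assume {\rm(H)}. Suppose that $m_0$ has a descent in an open interval $I$ contained in a cell. Then there is $T_*<\infty$, depending only on the restriction of $m_0$ to $I$, such that the lifespan of \eqref{Lag} is at most $T_*$ for every $g\in L^\infty_{loc}([0,\infty);\mathcal M)$ vanishing on $I$.
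\end{thm}

An explicit value of $T_*$ is given in \eqref{bound} below.

\section{Evolution of local moments}

This section contains the differential inequalities on which all the obstructions rest. For $x<z$ put
\[
S(x,z)=\sinh\frac{z-x}2,\qquad c(x,z)=\coth\frac{z-x}2>1,
\]
and, with all integrals taken over the open interval $(x,z)$,
\begin{gather*}
\alpha(x,z)=\int\frac{S(x,y)^2}{S(x,z)^2}\,m(dy),\qquad
\beta(x,z)=-\int\frac{S(y,z)^2}{S(x,z)^2}\,m(dy),\\
\gamma(x,z)=-\int\frac{S(x,y)S(y,z)}{S(x,z)^3}\,m(dy).
\end{gather*}
When the arguments are omitted, they are $(x,z)$. The reflection exchanges $\alpha$ and $\beta$ and changes the sign of $\gamma$.

\begin{lemma}\label{key}
Let $x<z$ be particles of a regular solution such that no force acts on $(x,z)$. The particles $x,z$ themselves may carry atoms and may be controlled. Then
\begin{gather}
\frac{d}{dt}\ln S^2=u_x(x+)+u_x(z-)+\alpha+\beta,\label{dS}\\
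\dot c=-u(x)-c\,\big(u_x(x+)+\beta\big)-\gamma=u(z)-c\,\big(u_x(z-)+\alpha\big)+\gamma,\label{dc}\\
\dot\beta\ge-u_x(x+)\beta-\tfrac12\beta^2,\qquad \dot\alpha\ge-u_x(z-)\alpha-\tfrac12\alpha^2.\label{db}
\end{gather}
In particular, each of the inequalities $\alpha\ge0$, $\alpha>0$, $\beta\ge0$, $\beta>0$ persists forward in time. Moreover, $\gamma\ge0$ if $\beta(y,z)\ge0$ for all $y\in(x,z)$, and $\gamma\le0$ if $\alpha(x,y)\ge0$ for all $y\in(x,z)$.
\end{lemma}

\begin{proof}
By reflection it is enough to prove \eqref{dS} and the statements involving $\beta$. We use the variable $\theta=c(y,z)$, which increases from $\theta_0=c(x,z)$ to $\infty$ as $y$ runs from $x$ to $z$. We have
\[
S(y,z)^2=\frac1{\theta^2-1},\quad \sinh(z-y)=\frac{2\theta}{\theta^2-1},\quad \cosh(z-y)=\frac{\theta^2+1}{\theta^2-1},\quad \theta-\theta_0=\frac{S(x,y)}{S(y,z)S(x,z)} .
\]
Let $\nu$ be the measure $-S(y,z)^2m(dy)$ written in the variable $\theta\in(\theta_0,\infty)$, and let $N(\theta)=\nu((\theta,\infty))$. Then $\int\theta^2d|\nu|<\infty$ and
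\begin{equation}\label{bg}
\beta=(\theta_0^2-1)N(\theta_0),\qquad \gamma=(\theta_0^2-1)\int(\theta-\theta_0)\,d\nu=(\theta_0^2-1)\int_{\theta_0}^\infty N\,d\theta .
\end{equation}
Since $N(\theta)=S(y,z)^2\beta(y,z)$, the claim on the sign of $\gamma$ follows.

From $u-u_{xx}=m$ we get
\[
u(z)=u(x)\cosh(z-x)+u_x(x+)\sinh(z-x)+2\int\theta\,d\nu .
\]
Inserting this into $\dot c=-\frac12(\theta_0^2-1)(u(z)-u(x))$ and using \eqref{bg}, we obtain the first formula in \eqref{dc}.

Next, the function
\[
\psi(y)=\frac{S(x,y)^2-S(y,z)^2}{S(x,z)^2}=\cosh(z-y)-\theta_0\sinh(z-y)
\]
satisfies $\psi''=\psi$, $\psi(z)=-\psi(x)=1$ and $\psi'(x)=\psi'(z)=\theta_0$. Integration by parts gives
\begin{equation}\label{parts}
\alpha+\beta=\int\psi\,dm=\theta_0\,\big(u(z)-u(x)\big)-u_x(x+)-u_x(z-),
\end{equation}
which is \eqref{dS}. The second expression for $\psi$ also shows that
\[
\alpha+\beta=-\int L(\theta_0,\theta')\,\nu(d\theta'),\qquad L(\theta,\theta')=\theta'^2+1-2\theta\theta' .
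\]

We apply this formula and \eqref{dS} to both pairs $(y,z)$ and $(x,z)$. Note that
\[
u_x(y+)-\av{u_x}(y)=-\tfrac12m\{y\}=-\tfrac12L(\theta,\theta)\,\nu\{\theta\}.
\]
Therefore the element $-S(y,z)^2S(x,z)^{-2}m(dy)$ carried by a particle $y$ has the logarithmic derivative
\[
-u_x(x+)+\int L(\theta_0,\theta')\,\nu(d\theta')-\int_{\theta'>\theta}L(\theta,\theta')\,\nu(d\theta')-\tfrac12L(\theta,\theta)\,\nu\{\theta\}.
\]
Integrating over $y$ and symmetrizing, we find
\[
\dot\beta+u_x(x+)\beta=\frac{\theta_0^2-1}{2}\iint\Big[L(\theta_0,\theta)+L(\theta_0,\theta')-L(\theta\wedge\theta',\theta\vee\theta')\Big]\nu(d\theta)\,\nu(d\theta'),
\]
where $\wedge$ and $\vee$ denote the minimum and the maximum. The bracket equals
\[
-(\theta_0^2-1)+\big((\theta\wedge\theta')^2-\theta_0^2\big)+2(\theta-\theta_0)(\theta'-\theta_0).
\]
By Fubini's theorem,
\[
\dot\beta+u_x(x+)\beta=-\frac12\beta^2+(\theta_0^2-1)\left[\int_{\theta_0}^\infty\theta N^2d\theta+\Big(\int_{\theta_0}^\infty N\,d\theta\Big)^2\right].
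\]
This proves \eqref{db}. It also shows that $\beta\exp\int_0^t(u_x(x+)+\beta/2)\,dt$ is nondecreasing, which gives the persistence of signs.
\end{proof}

On the line we also need the half-line moments
\[
A(x)=\int_{(-\infty,x)}e^{y}m(dy)=e^{x}\big(u(x)-u_x(x-)\big),\qquad
B(x)=\int_{(x,\infty)}e^{-y}m(dy)=e^{-x}\big(u(x)+u_x(x+)\big).
\]
Their monotonicity for the uncontrolled equation is the basis of the breaking criteria in \cite{C,B}. We use it in the following form.

\begin{lemma}\label{half}
Let $x$ be a particle of a regular solution on the line. If no force acts on $(x,\infty)$, then
\begin{equation}\label{dB}
\frac{d}{dt}B(x)=-\frac12e^{x}B(x)^2-\frac12\int_x^\infty e^{y}B(y)^2dy .
\end{equation}
If no force acts on $(-\infty,x)$, then $\frac{d}{dt}A(x)\ge\frac12e^{-x}A(x)^2$.
\end{lemma}

\begin{proof}
The element $\nu(dy)=e^{-y}m(dy)$ has the logarithmic derivative $-u-\av{u_x}=-e^y\av{B}(y)$. Hence
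\[
\frac d{dt}B(x)=-\frac12\iint_{y,y'>x} e^{y\wedge y'}\nu(dy)\,\nu(dy').
\]
Writing $e^{y\wedge y'}=e^x+\int_x^{y\wedge y'}e^sds$, we get \eqref{dB}. The second claim follows by reflection.
\end{proof}

\section{Breaking which no control can prevent}

We now prove Theorem \ref{local} and the negative parts of Theorems \ref{line} and \ref{circle}. We start with an explicit estimate of the breaking time.

\begin{proposition}\label{triple}
Let $x_-<x_0<x_+$ be particles such that no force acts on $(x_-,x_+)$ and $x_0$ is not an atom. Assume that at time $0$
\begin{equation}\label{cone}
\alpha(x_-,y)\ge0\ \text{ for } y\in(x_-,x_0],\qquad \beta(y,x_+)\ge0\ \text{ for } y\in[x_0,x_+),
\end{equation}
and that both inequalities are strict for $y=x_0$. Then the lifespan satisfies
\begin{equation}\label{bound}
T\le\frac{c(x_-,x_0)+c(x_0,x_+)}{\min\{\alpha(x_-,x_0),\,\beta(x_0,x_+)\}}\bigg|_{t=0}.
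\end{equation}
\end{proposition}

\begin{proof}
Let $\kappa(t)$ and $h(t)$ be the numerator and the denominator in \eqref{bound} at time $t$, and let $v=u_x(x_0)$. By Lemma \ref{key}, the inequalities \eqref{cone} and $h>0$ hold on $[0,T)$. Consequently $\gamma(x_-,x_0)\le0\le\gamma(x_0,x_+)$.

We add the first formula of \eqref{dc} for the pair $(x_0,x_+)$ to the second one for the pair $(x_-,x_0)$. The terms $u(x_0)$ cancel, and we get $\dot\kappa\le-(v+h)\kappa$. By \eqref{db}, $\dot h\ge-(v+h/2)h$ almost everywhere. Thus
\[
\frac{d}{dt}\,\frac{\kappa}{h}\le-\frac\kappa2\le-1 .
\]
Since $\kappa/h$ is positive, \eqref{bound} follows.
\end{proof}

\begin{rem}
The right-hand side of \eqref{bound} cannot be multiplied by any constant smaller than $1$. Take the uncontrolled two-peakon $p(e^{-|x+q|}-e^{-|x-q|})$ with $p,q>0$. Here $\dot p=p^2e^{-2q}$, so $T\ge1/p(0)$. With $x_0=0$ and $x_\pm\to\pm\infty$, estimate \eqref{bound} gives $T\le e^{q(0)}/p(0)$, and $q(0)$ can be arbitrarily small.
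\end{rem}

\begin{proof}[Proof of Theorem \ref{local}]
We select in $I$ three points satisfying the assumptions of Proposition \ref{triple}, using only the restriction of $m_0$ to $I$.

First we claim that every open interval $J\subset I$ with $m_0^-(J)>0$ contains points $y_1<x_+$, which are not atoms, such that
\begin{equation}\label{good}
\beta(y,x_+)\ge0\ \text{ for }y\in[y_1,x_+),\qquad \beta(y_1,x_+)>0 .
\end{equation}
If $J$ contains a negative atom, we take $y_1$ and $x_+$ close to it, on opposite sides, and use (H). Otherwise we take for $x_+$ a Lebesgue point of $f$ which is not an atom and has $f(x_+)<0$. Then $\beta(y,x_+)=-\frac13f(x_+)(x_+-y)+o(x_+-y)$, and any $y_1$ close to $x_+$ will do. By reflection, every open interval $J\subset I$ with $m_0^+(J)>0$ contains points $x_-<x_0$, which are not atoms, such that the first half of \eqref{cone} holds, strictly at $x_0$.

Let $x$ be the point from the definition of a descent, and choose $y_1<x_+$ in $I\cap(x,\infty)$ satisfying \eqref{good}. Let $y_*\in I$ be the largest point of the support of $m_0^+$ in $(-\infty,y_1]$. Since $m_0\le0$ on $(y_*,y_1]$, we have $\beta(y,x_+)>0$ for $y\in[y_*,y_1]$.

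If $y_*$ is an atom, then by (H) it is positive and isolated in the support of $m_0$. We take $x_-<y_*<x_0$ close to it. If $y_*$ is not an atom, then $\beta(\cdot,x_+)$ is continuous at $y_*$, hence positive on a small open interval $J\ni y_*$. As $m_0^+(J)>0$, we can choose $x_-<x_0$ in $J$ as above. In both cases Proposition \ref{triple} applies.
\end{proof}

The second obstruction concerns a cell in which negative momentum lies to the left of positive momentum. Such a cell can survive only if its length is unbounded in time, which is impossible on the circle.

\begin{proposition}\label{ascent}
Let $\Omega=\T$. If $m_0$ takes both signs in some cell, then $\sup_aT(a)<\infty$.
\end{proposition}

\begin{proof}
By Theorem \ref{local} we may assume that there is no descent in this cell. Let $x<z$ be its end particles and let $p$ be the particle from Remark \ref{sep}. At all times $\beta(x,p)>0$ and $\gamma(x,p)\ge0$.

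\emph{Step 1.} Suppose that $\alpha>0$ and $\beta>0$ at some time $t_1$. These signs persist. By \eqref{dS} and \eqref{db}, the function $W=S\sqrt{\alpha\beta}$ satisfies
\[
\frac{d}{dt}\ln W^2\ge\frac{\alpha+\beta}{2}\ge\frac WS,\qquad\text{that is,}\qquad \frac d{dt}\,\frac1W\le-\frac1{2S}.
\]
Since $S\le\sinh(\ell/2)$, we get $T(a)\le t_1+2\sinh(\ell/2)/W(t_1)$. If $\alpha$ and $\beta$ are positive at time $0$, we are done. Otherwise, by reflection, we may assume that $\beta\le0$ at time $0$. It remains to bound $t_1$ and $1/W(t_1)$ independently of the control.

\emph{Step 2.} Put
\[
\kappa=c(x,p)-c(x,z)=\frac{S(p,z)}{S(x,p)S(x,z)},\qquad R=\frac{\beta(x,p)}{\kappa}>0,
\]
and, for $y\in(x,z)$,
\[
\rho(y)=\frac{S(x,y)S(p,z)}{S(y,z)S(x,p)},\qquad \omega(dy)=\frac{S(x,y)S(y,z)}{S(x,z)}\,m(dy).
\]
The definitions and the identity $S(y,p)S(x,z)=S(x,p)S(y,z)-S(x,y)S(p,z)$ give
\[
S^2\kappa\alpha=\int\rho\,d\omega,\qquad -S^2\gamma=\int d\omega,\qquad -\frac\beta\kappa=\int\frac{d\omega}{\rho},\qquad R=\int_{(x,p)}\frac{(1-\rho)^2}{\rho}\,d|\omega| .
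\]
The function $\rho$ is increasing and $\rho(p)=1$, so $(\rho-1)\omega\ge0$. Hence $\int\rho\,d\omega\ge\int d\omega$ and $\int(1-\rho^{-1})\,d\omega\ge R$. In other words,
\begin{equation}\label{chain}
S^2\kappa\alpha\ \ge\ -S^2\gamma\ \ge\ R-\frac\beta\kappa .
\end{equation}

\emph{Step 3.} As long as $\beta\le\frac12\beta(x,p)$, inequality \eqref{chain} gives $\gamma\le0$. Subtracting the formulas \eqref{dc} for the pairs $(x,p)$ and $(x,z)$, we then obtain
\[
\dot\kappa\le-u_x(x+)\kappa-\Big(c(x,p)-\tfrac12c(x,z)\Big)\beta(x,p).
\]
Together with \eqref{db} for the pair $(x,p)$, this yields
\[
\frac d{dt}\,\frac1R\le-c(x,p)+\frac12c(x,z)+\frac\kappa2=-\frac12c(x,p)\le-\frac12 .
\]
So either $T(a)\le2/R(0)$, or there is a first time $t_1\le2/R(0)$ at which $\beta=\frac12\beta(x,p)$. At that time $R\ge R(0)$ and $\beta/\kappa=R/2$, while $S^2\kappa\alpha\ge R/2$ by \eqref{chain}. Thus $\alpha,\beta>0$ and $W(t_1)\ge R(0)/2$. Step 1 completes the proof.
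\end{proof}

The last obstruction comes from the two unbounded cells. Positive momentum in the left one forces the controlled particles to escape to the right. Negative momentum in the right one forces them to escape to the left.

\begin{proposition}\label{squeeze}
Let $\Omega=\R$. If {\rm(iii)} fails, then $\sup_aT(a)<\infty$. If {\rm(i)} holds and {\rm(ii)} fails, then $T(a)<\infty$ for every control.
\end{proposition}

\begin{proof}
Suppose that at some time $t_1$ the values $A_1=A(q_1)$ and $B_1=B(q_k)$ satisfy $A_1>0>B_1$. By Lemma \ref{half} these signs persist, and
\[
\int_{t_1}^{T(a)}e^{-q_1}dt\le\frac2{A_1},\qquad \int_{t_1}^{T(a)}e^{q_k}dt\le\frac{2}{|B_1|}.
\]
Since $e^{-q_1}e^{q_k}\ge1$, the Cauchy-Schwarz inequality gives $T(a)\le t_1+2/\sqrt{A_1|B_1|}$. If (iii) fails, we can take $t_1=0$.

Now let (i) hold and (ii) fail, and suppose that $T(a)=\infty$. We show that $B(q_k)$ becomes negative. If $m_0\le0$ on $I_+$, it is negative from the start. Otherwise let $p$ be the particle of $I_+$ from Remark \ref{sep}, and put $\kappa=c(q_k,p)-1>0$. We have $\beta(q_k,p)>0$ and $\gamma(q_k,p)\ge0$. As long as $B(q_k)\ge0$, that is, $u(q_k)+u_x(q_k+)\ge0$, formula \eqref{dc} gives
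\[
\dot\kappa\le-u_x(q_k+)\kappa-c(q_k,p)\beta(q_k,p).
\]
By \eqref{db},
\[
\frac{d}{dt}\,\frac{\kappa}{\beta(q_k,p)}\le-c(q_k,p)+\frac\kappa2\le-1,
\]
which cannot hold forever. So $B(q_k)<0$ from some time on. By reflection $A(q_1)>0$ from some time on, and the first part of the proof gives a contradiction.
\end{proof}

\section{Construction of the controls}

In this section we prove the positive parts of Theorems \ref{line} and \ref{circle}. We shall design the motion of the controlled particles and recover the forces from it.

Let $\mathcal Q$ be the set of $q\in\R^k$ with $q_1<\dots<q_k$. On the circle we also require $q_k<q_{k+1}:=q_1+\ell$. Fix $T_0>0$. An \emph{admissible path} is a map $q:[0,T_0]\to\mathcal Q$ of class $W^{2,\infty}$ with $q_i(0)=\xi_i$ and $\dot q_i(0)=u_0(\xi_i)$. The \emph{mass} of a cell is the total variation of $m$ in it.

\begin{lemma}\label{feedback}
For every admissible path there is a feedback control under which the controlled particles follow this path. If the masses of all cells stay bounded on the interval of existence, then the solution is regular on $[0,T_0]$ and the control is bounded there.
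\end{lemma}

\begin{proof}
Differentiating $\dot\varphi(\xi_i)=\int G(\varphi(\xi_i)-\varphi(\xi))\,\mu(d\xi)$ along \eqref{Lag}, we get
\[
\ddot\varphi(\xi_i)=\Gamma_i(\varphi,\mu)-\sum_jG\big(\varphi(\xi_i)-\varphi(\xi_j)\big)a_j .
\]
Here $\Gamma_i$ is locally Lipschitz, as in Proposition \ref{wp}, and $|\Gamma_i|\le C\|\mu\|^2$. The matrix on the right is positive definite. So the equations $\ddot\varphi(\xi_i)=\ddot q_i(t)$ define $a$ as a locally Lipschitz function of $(\varphi,\mu)$, bounded and measurable in $t$. The resulting system has a unique maximal solution, and $\varphi(\xi_i)=q_i$ along it.

The atoms at the controlled particles solve the linear system
\[
\sum_jG(q_i-q_j)\,m\{q_j\}=\dot q_i-\int_{\Omega\setminus\{q_1,\dots,q_k\}}G(q_i-y)\,m(dy).
\]
If the masses of the cells are bounded, then so are these atoms, hence also $\|m\|$ and $a$. The solution then extends to $[0,T_0]$, as in Proposition \ref{wp}.
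\end{proof}

The next lemma is the reduction on which the construction rests. To two particles $x<z$ we associate their \emph{input} $(d,\sigma)$, where
\begin{equation}\label{input}
d=z-x,\qquad \sigma(t)=\frac12\int_0^t\tanh\frac{z-x}{2}\;(\dot x+\dot z)\,dt .
\end{equation}
The wave between $x$ and $z$ is stable under uniformly small changes of the input, no matter how large the velocities $\dot x$ and $\dot z$ are.

\begin{lemma}\label{stab}
Let $\bar x<\bar z$ be particles of a regular solution on $[0,T_0]$, with no force between them and with input $(\bar d,\bar\sigma)$. There are $\varepsilon,M>0$ with the following property. Let $x<z$ be particles of another regular solution on $[0,T')$, $T'\le T_0$, with no force between them. Assume that they start at $\bar x(0)$ and $\bar z(0)$, that the two initial momenta agree on $(\bar x(0),\bar z(0))$, and that $|d-\bar d|+|\sigma-\bar\sigma|\le\varepsilon$ on $[0,T')$. Then $|m|((x,z))\le M$ on $[0,T')$. The two solutions may be defined on different domains $\Omega$.
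\end{lemma}

\begin{proof}
On $(x,z)$ we introduce a new coordinate and a rescaled momentum,
\[
s=\ln\frac{S(x,y)}{S(y,z)}\in\R,\qquad \chi=\frac{dy}{ds}=\frac{2S(x,y)S(y,z)}{S(x,z)},\qquad \omega=\chi\, m .
\]
With $C_d=\cosh(d/2)$, the addition formulas give
\begin{equation}\label{chi}
\frac1\chi=\frac{\cosh s+C_d}{\sinh(d/2)},\qquad \frac{\sinh(y-x)}{\chi}=1+C_de^{s},\qquad \frac{\sinh(z-y)}{\chi}=1+C_de^{-s}.
\end{equation}
We split $u=h+w$ on $[x,z]$, where $h''=h$, $h(x)=\dot x$, $h(z)=\dot z$, and
\[
w(y)=\int_{(x,z)}\frac{\sinh\big((y\wedge y')-x\big)\sinh\big(z-(y\vee y')\big)}{\sinh d}\,m(dy').
\]
By \eqref{chi}, the function $V=w/\chi$ is given by
\[
V(s)=\int K(s,s')\,\omega(ds'),\qquad K(s,s')=\frac{(1+C_de^{s\wedge s'})(1+C_de^{-(s\vee s')})}{\sinh d}.
\]

Along a particle, $\dot s$ and the logarithmic derivative of $\omega$ are linear in the velocity field. So we may compute the contributions of $h$ and $w$ separately. By \eqref{parts} with $m=0$, the field $h$ changes $\ln S(y,y')^2$ at the rate $h'(y)+h'(y')$. Hence it changes $\ln\chi$ at the rate $h'(y)$, and leaves $\omega$ unchanged. It changes $s$ at the rate $\frac12(h'(x)-h'(z))=-\dot\sigma$. The field $w$ vanishes at $x$ and $z$. It changes $s$ at the rate $V$, and contributes $w\chi_y/\chi-\av{w_y}=-\av{V_s}$ to the logarithmic derivative of $\omega$. Therefore $Z=s+\sigma$ and $\omega$, regarded as a function and a measure on the interval of labels, satisfy
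\begin{equation}\label{red}
\dot Z=V(Z-\sigma),\qquad \dot\omega=-\av{V_s}(Z-\sigma)\,\omega .
\end{equation}
This is a closed system. It contains $d$ and $\sigma$, but none of their derivatives.

Let $\mathcal X$ be the Banach space of pairs $(Z-Z(0),\omega)$ with the norm $\sup|Z-Z(0)|+\int\cosh Z(0)\,d|\omega|$. In \eqref{red} the choice between the two branches of $K$ is made by the order of the labels, which is fixed. The kernel $K(s,s')$ is a linear combination of
\[
1,\qquad e^{s\wedge s'},\qquad e^{-(s\vee s')},\qquad e^{-|s-s'|}.
\]
Each of these, as well as its derivative in $s$, is at most $2\cosh s'$ in absolute value. A change of $Z-\sigma$ of size $\delta$ multiplies each of them by a factor between $e^{-2\delta}$ and $e^{2\delta}$. Hence the right-hand side of \eqref{red} is Lipschitz in $(Z,\omega,d,\sigma)$ on bounded subsets of $\mathcal X$, for $(d,\sigma)$ in compact subsets of $(0,\infty)\times\R$.

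By \eqref{chi}, $|m|((x,z))$ is comparable to $\int\cosh s\,d|\omega|$, which bounds $V$ and $V_s$ up to a constant. So every regular solution gives a solution of \eqref{red} in $\mathcal X$. Our two solutions have the same initial value in $\mathcal X$. By Gronwall's inequality, for small $\varepsilon$ they stay within distance $1$ of each other on $[0,T')$. The bound on the mass follows from \eqref{chi}.
\end{proof}

Let $k'$ be the number of bounded cells, so $k'=k-1$ on the line and $k'=k$ on the circle. For an admissible path $q$, let $\sigma[q]=(\sigma_1,\dots,\sigma_{k'})$, where $\sigma_j$ is given by \eqref{input} for the pair $(q_j,q_{j+1})$. Although neighbouring cells share an end point, the functions $\sigma_j$ can be steered independently of each other and of $q$.

\begin{lemma}\label{chow}
Let $(\bar q,\bar\sigma):[0,T_0]\to\mathcal Q\times\R^{k'}$ be continuous, with $\bar q_i(0)=\xi_i$ and $\bar\sigma(0)=0$. If $\Omega=\T$ and $k=1$, assume in addition that $\bar\sigma_1=\tanh(\ell/2)(\bar q_1-\xi_1)$. Then $(\bar q,\bar\sigma)$ is a uniform limit of curves $(q,\sigma[q])$ with $q$ admissible.
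\end{lemma}

\begin{proof}
For $k=1$ it suffices to approximate $\bar q$ uniformly by admissible paths. Let $k\ge2$. Consider the forms and the vector fields
\[
\eta_j=\frac12\tanh\frac{q_{j+1}-q_j}{2}\,(dq_j+dq_{j+1}),\qquad E_i=\partial_{q_i}+\sum_{j=1}^{k'}\eta_j(\partial_{q_i})\,\partial_{\sigma_j}.
\]
A curve starting at $(\bar q(0),0)$ has the form $(q,\sigma[q])$ exactly when it is tangent to the span of the $E_i$. We have
\[
[E_i,E_l]=\sum_jd\eta_j(\partial_{q_i},\partial_{q_l})\,\partial_{\sigma_j},\qquad d\eta_j=-\frac{dq_j\wedge dq_{j+1}}{2\cosh^2\frac{q_{j+1}-q_j}{2}},
\]
and further brackets with the $E_i$ differentiate the coefficients with respect to $q$.

Suppose that at some point these brackets do not span all the directions $\partial_{\sigma_j}$. Then a nontrivial combination $\sum_j e_j\,d\eta_j$ with constant coefficients vanishes there to infinite order. By analyticity it vanishes on $\mathcal Q$. On the line, and on the circle with $k\ge3$, this is impossible because the forms $dq_j\wedge dq_{j+1}$ are independent. On the circle with $k=2$ it is impossible because $\cosh\frac d2\big/\cosh\frac{\ell-d}2$ is not constant in $d$. So the fields $E_i$ and their brackets span the tangent space everywhere.

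By the Rashevskii-Chow theorem \cite[Chapter 5]{AS}, any two points of a connected open subset of $\mathcal Q\times\R^{k'}$ can therefore be joined, inside that subset, by finitely many arcs of integral curves of the fields $\pm E_i$. We divide $[0,T_0]$ into intervals on each of which $(\bar q,\bar\sigma)$ stays in a small ball. On each interval we join the end values by such arcs inside the ball, parametrized smoothly and with zero velocity at their ends.

It remains to obtain the initial velocity $v=(u_0(\xi_i))_i$. To this end we reserve a short interval $[0,\tau]$ at the beginning and put $q(t)=\bar q(0)+t(1-t/\tau)^2v$ there. This path runs along a segment and back, so $q(\tau)=\bar q(0)$, $\dot q(\tau)=0$ and $\sigma[q](\tau)=0$.
\end{proof}

We use this freedom to let each bounded cell imitate an uncontrolled wave which does not break. The following fact is well known, see \cite{CE,C} for smooth data.

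\begin{lemma}\label{free}
Let $g=0$. If $\Omega=\R$ and $m_0$ has no descent in $\R$, or if $\Omega$ is a circle and $m_0$ has one sign, then the regular solution is global.
\end{lemma}

\begin{proof}
We have $\frac d{dt}\|m\|=-\iint\av{G'}(y-y')\,m(dy')\,|m|(dy)$. As $\av{G'}$ is odd, the pairs of points with momenta of equal sign cancel. On the line $-\av{G'}(y-y')$ has the sign of $y-y'$. So the remaining pairs give a nonpositive contribution when the negative momentum lies to the left of the positive one. In both cases $\|m\|$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{circle}]
The second statement is Proposition \ref{ascent}. Assume that $m_0$ has one sign on each cell, and take $T_0=1$.

We close up the $j$-th cell into a circle of length $\xi_{j+1}-\xi_j$, where $\xi_{k+1}=\xi_1+\ell$, and let its momentum evolve without forces. By Lemma \ref{free} this solution is global. Its particles starting at $\xi_j$ and $\xi_{j+1}$ have an input $(\bar d_j,\bar\sigma_j)$ with constant $\bar d_j$. If $k\ge2$, we apply Lemma \ref{chow} with these $\bar\sigma_j$ and with $\bar q_i\equiv\xi_i$. If $k=1$, we take for $\bar q_1$ the particle of the uncontrolled solution starting at $\xi_1$, so that the additional assumption of that lemma holds.

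We obtain an admissible path along which the input of every cell is as close to $(\bar d_j,\bar\sigma_j)$ as Lemma \ref{stab} requires. By Lemmas \ref{stab} and \ref{feedback}, a bounded control gives a regular solution on $[0,1]$. At time $1$ the momentum again satisfies (H) and has one sign on each cell. Repeating the construction on $[1,2],[2,3],\dots$ gives a control with $T(a)=\infty$.
\end{proof}

On the line the same argument takes care of the bounded cells and leaves the position of one controlled particle at our disposal.

\begin{proposition}\label{track}
Let $\Omega=\R$, assume {\rm(i)}, and let $T_0>0$. There is $D>0$ with the following property. For every continuous $\bar q_k:[0,T_0]\to\R$ with $\bar q_k(0)=\xi_k$ and every $\varepsilon>0$, there is an admissible path with
\[
|q_k-\bar q_k|\le\varepsilon,\qquad q_k-q_1\le D,
\]
along which the masses of the bounded cells stay bounded on the interval of existence.
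\end{proposition}

\begin{proof}
We extend the momentum of the $j$-th bounded cell by zero to the line and let it evolve without forces. By Lemma \ref{free} this solution is global. Let $(\bar d_j,\bar\sigma_j)$ be the input of its particles starting at $\xi_j$ and $\xi_{j+1}$. Put $D=1+\max_{[0,T_0]}\sum_j\bar d_j$ and $\bar q_j=\bar q_{j+1}-\bar d_j$ for $j=k-1,\dots,1$. The claim follows from Lemmas \ref{chow} and \ref{stab}.
\end{proof}

We turn to the unbounded cells. By reflection it is enough to study the right one. On $(q_k,\infty)$ put
\[
\lambda=e^{q_k},\qquad Y=e^y-\lambda,\qquad \nu=e^{-y}m,\qquad b=\|\nu^-\|,\qquad P=\int Y\,d\nu^- .
\]

\begin{lemma}\label{outer}
Assume that $m_0$ has no descent in $I_+$, and consider the solution following an admissible path on $[0,T_0]$. The following statements hold on its interval of existence.
\begin{itemize}
\item[(a)] If $b$ is bounded, then so is the mass of the right cell.
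\item[(b)] If $b(t_0)\,e^{P(0)T_0}\int_{t_0}^{T_0}\lambda\,dt<1$, then $b$ is bounded for $t\ge t_0$.
\item[(c)] Assume that $B(q_k)\ge0$ at time $0$. For every $\vartheta\ge1$ there is $\tau_0>0$, independent of the path, such that if $\tau\le\tau_0$ and $\vartheta/2\le\int_0^\tau\lambda\,dt\le\vartheta$, then $b$ is bounded for $t\le\tau$ and $b(\tau)\le5/\vartheta$.
\end{itemize}
\end{lemma}

\begin{proof}
We regard $\nu$ and its tail $B$ as defined on the half-line $Y>0$, and we write $B^\pm$ for the tails of $\nu^\pm$. Since $u+u_x=e^yB$ and $(e^yu)_y=e^{2y}B$, along particles we have
\[
\dot Y=\int_0^Y(\lambda+Y')B\,dY',\qquad \dot\nu=-(\lambda+Y)\av{B}\,\nu .
\]
Thus the derivative of $Y\nu$ is $\mathcal L[B]\,\nu$, where
\[
\mathcal L[N](Y)=\int_0^Y(\lambda+Y')N\,dY'-Y(\lambda+Y)\av{N}(Y).
\]
If $N$ is the tail of a measure $\tilde\nu$ with $\int(1+Y)\,d|\tilde\nu|<\infty$, Fubini's theorem gives
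\begin{equation}\label{L}
\int\mathcal L[N]\,d\tilde\nu=\int_0^\infty(\lambda+Y)N^2dY-\frac12\int_0^\infty(\lambda+2Y)N^2dY=\frac\lambda2\int_0^\infty N^2dY .
\end{equation}

There is no descent, so $\nu^-$ lies to the left of $\nu^+$. Hence $\mathcal L[B^+]=-\frac12Y^2\|\nu^+\|$ holds $\nu^-$-almost everywhere. Together with \eqref{L} for $\nu^-$, this shows that
\[
\dot P=\int\big(\mathcal L[B^+]-\mathcal L[B^-]\big)\,d\nu^-\le0 .
\]
Next, $-(\lambda+Y)\av B\le(\lambda+Y)\av{B^-}\le\lambda b+P$ everywhere, and $\av B=\av{B^+}$ holds $\nu^+$-almost everywhere. Therefore
\begin{equation}\label{bb}
\dot b\le\big(\lambda b+P(0)\big)b,\qquad \frac{d}{dt}\|\nu^+\|\le-\frac\lambda2\|\nu^+\|^2 .
\end{equation}
Finally, let $Q=\int Y\,d|\nu|=\int Y\,d\nu+2P$. By \eqref{L} for $\nu$,
\begin{equation}\label{Q}
\dot Q\le\frac\lambda2\int_0^\infty B^2dY,\qquad \int_0^\infty B^2dY\le\|\nu\|\,Q .
\end{equation}

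The mass of the cell equals $\lambda\|\nu\|+Q$, and $\|\nu\|\le b+\|\nu^+(0)\|$. So (a) follows from \eqref{Q} and Gronwall's inequality. By \eqref{bb}, the function $\tilde b=b\,e^{-P(0)(t-t_0)}$ satisfies $\frac{d}{dt}\tilde b\le e^{P(0)T_0}\lambda\tilde b^2$, which gives (b).

To prove (c), write $\mathcal B=B(q_k)=\|\nu^+\|-b$. As long as $t\le\tau$ and $\mathcal B\ge-1/\vartheta$, we have $b\le\|\nu^+(0)\|+1$. Then \eqref{Q} gives $\int B^2dY\le C_\vartheta$, where $C_\vartheta>0$ depends only on $\vartheta$ and $m_0$. By \eqref{dB},
\[
\dot{\mathcal B}\ge-\tfrac12\lambda\mathcal B^2-\tfrac12C_\vartheta .
\]
Suppose that $\mathcal B$ reaches $-1/\vartheta$ for the first time at some $t\le\tau$. Integrating from the last preceding zero of $\mathcal B$, we get $\frac1\vartheta\le\frac1{2\vartheta}+\frac12C_\vartheta\tau$. This is impossible if $\tau\le\tau_0:=1/(2\vartheta C_\vartheta)$. Hence $\mathcal B>-1/\vartheta$ and $b$ is bounded for $t\le\tau$. By \eqref{bb}, $\|\nu^+(\tau)\|\le4/\vartheta$, and so $b(\tau)\le5/\vartheta$.
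\end{proof}

\begin{proof}[Proof of Theorem \ref{line}]
The necessity of the conditions follows from Theorem \ref{local} and Proposition \ref{squeeze}. For the sufficiency, let $b'$, $P'$ and $\lambda'=e^{-q_1}$ be the quantities of Lemma \ref{outer} for the reflected left cell.

\emph{Prevention.} Assume (i) and (ii). By reflection we may suppose that $m_0\le0$ on $I_-$, so that $b'\equiv0$. Take $T_0=1$ and a continuous function $\bar q_k$ with
\[
\bar q_k(0)=\xi_k,\qquad 2b(0)e^{P(0)}\int_0^1e^{\bar q_k}dt<1 .
\]
Proposition \ref{track} gives an admissible path with $\lambda\le2e^{\bar q_k}$, along which the bounded cells have bounded masses. By Lemma \ref{outer}(a),(b), so do the unbounded ones. By Lemma \ref{feedback}, a bounded control gives a regular solution on $[0,1]$. Conditions (H), (i) and (ii) hold again at time $1$. Repeating the construction, we obtain a control with $T(a)=\infty$.

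\emph{Delay.} Assume (i) and (iii). By reflection we may suppose that $B(q_k)\ge0$ at time $0$. We first make $b$ small by a short push to the right, and then keep the controlled particles far to the right. Fix $T_0>0$ and let $D$ be as in Proposition \ref{track}. Choose first $\Lambda\ge e^{\xi_k}$ and then $\vartheta\ge1$ so large that
\[
b'(0)e^{P'(0)T_0}\,\frac{3e^DT_0}{\Lambda}<1,\qquad \frac5\vartheta\,e^{P(0)T_0}\,2\Lambda T_0<1 .
\]
Next choose $0<\tau<\min\{\tau_0,T_0\}$ so small that $\tau e^{-\xi_k}\le T_0/\Lambda$ and $\tau\Lambda<\frac34\vartheta$. There is a continuous function $\bar\lambda\ge e^{\xi_k}$ on $[0,T_0]$ with
\[
\bar\lambda(0)=e^{\xi_k},\qquad \int_0^\tau\bar\lambda\,dt=\frac34\vartheta,\qquad \bar\lambda=\Lambda\ \text{ on }[\tau,T_0].
\]
We apply Proposition \ref{track} with $\bar q_k=\ln\bar\lambda$ and obtain an admissible path with $\frac23\bar\lambda\le\lambda\le\frac43\bar\lambda$.

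In the right cell, $b$ is bounded by Lemma \ref{outer}(c), followed by Lemma \ref{outer}(b) with $t_0=\tau$. In the left cell $\lambda'\le e^D/\lambda$, so
\[
\int_0^{T_0}\lambda'\,dt\le\frac32e^D\Big(\tau e^{-\xi_k}+\frac{T_0}{\Lambda}\Big)\le\frac{3e^DT_0}{\Lambda},
\]
and $b'$ is bounded by Lemma \ref{outer}(b) with $t_0=0$. Thus all cells have bounded masses, and by Lemma \ref{feedback} the solution is regular on $[0,T_0]$. Extending the control by zero, we get $T(a)>T_0$.
\end{proof}

\section{Multipeakon collisions and the number of controls}

We finish with two consequences. The first one concerns the setting of \cite{CD}, in which the forces act on peaks. It restates Theorem \ref{circle} and the first part of Theorem \ref{line} for $m_0=2\sum_ip_i(0)\delta_{x_i(0)}$.

\begin{cor}\label{peakons}
Consider a multipeakon \eqref{peak} with $x_1(0)<\dots<x_n(0)$, and let locally bounded forces act on a nonempty set of its peaks. All collisions can be avoided forever if and only if, for every pair of uncontrolled peaks $i<j$ with $p_i(0)>0>p_j(0)$, some controlled peak lies between them and some controlled peak does not. For a multipeakon on the circle, all collisions can be avoided forever if and only if both arcs joining any two uncontrolled peaks of opposite signs contain a controlled peak.
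\end{cor}

\begin{rem}
All three regimes of Theorem \ref{line} occur for four-peakons. Let us list the peaks from left to right, writing $\ast$ for a controlled peak and the sign of the amplitude for an uncontrolled one.
\begin{itemize}
\item For $(+,\ast,-,\ast)$, collisions can be avoided forever.
\item For $(+,\ast,\ast,-)$, the proof of Proposition \ref{squeeze} shows that, whatever the forces, a collision occurs no later than the initial value of $e^{(x_4-x_1)/2}|p_1p_4|^{-1/2}$.
\item For $(+,\ast,-,+)$, every control leads to a collision. It can be delayed arbitrarily if and only if $p_3e^{-x_3}+p_4e^{-x_4}\ge0$ at time $0$. In that case no control maximizes the collision time.
\end{itemize}
\end{rem}

The second consequence tells how many forces are needed when we are free to choose the controlled particles. On the circle, by Theorem \ref{circle}, a sign-changing integrable momentum requires exactly as many forces as it has sign changes. If it has infinitely many, no finite number of forces is enough. On the line the count is different.

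\begin{cor}
Let $m_0\in L^1(\R)$ have a descent in $\R$. Let $r\in\{1,2,\dots,\infty\}$ be the least number of points which cut $\R$ into intervals without a descent. Suppose that $r<\infty$, and that $m_0\le0$ near $-\infty$ or $m_0\ge0$ near $+\infty$. Then the least number of locally bounded point forces which can prevent breaking is $r+1$. In all other cases no finite number of such forces can prevent it.
\end{cor}

\begin{proof}
In the other cases (i) or (ii) fails for every finite set of points. In the first case, we take $r$ points as in the definition of $r$, and add one point so far to the left, or to the right, that (ii) holds.

Conversely, let (i) and (ii) hold for $\xi_1<\dots<\xi_k$, say with $m_0\le0$ on $I_-$. As $m_0$ has no atoms, there is still no descent in any cell after $\xi_1$ is removed. So $k-1\ge r$.
\end{proof}

\begin{rem}
The negative results hold in particular for controls with a prescribed bound, as in \cite{CD}. The construction of Section 5 gives no bound on the forces that is uniform in time, and we do not determine when breaking can be prevented under such a bound. General measures $m_0$, for instance an uncontrolled peak on a nonzero continuous momentum, are excluded by (H) and are not treated here.
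\end{rem}

\end{document}
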